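# The Very Strong Interference Threshold of Many-to-One Channels at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian many-to-one interference channel without cognitive messages, when the interfered user must keep exactly its interference-free capacity. In the limit where the SNRs of the other users tend to zero, we give a necessary and sufficient condition for all of them to obtain a fraction tending to one of their own capacities. The result holds for arbitrary nonzero gains, uniformly in the number of users. In the symmetric channel, the squared cross gain must be at least Carleial's two-user threshold times $4/(1+Q^{-1}\ln(1+Q))^2$, where $Q$ is the ratio of total interference to signal plus noise at the interfered receiver. This factor never exceeds 4. The corresponding factor in the lattice condition of Zhu and Gastpar, which guarantees exact capacity, diverges at low SNR. The threshold is attained by pulse codes with shared dictionaries and a few common parity checks. The matching outer bound holds for all codes and all SNRs.

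## I. Introduction

Many weak devices may have to share a band with a primary link that is not allowed to lose any rate. The many-to-one interference channel is the simplest model of this situation. It has one primary user and $K$ secondary users, all of power $P$, and only the primary receiver suffers interference.

Let $h$ be the direct gain of the secondary users and $b$ their cross gain. For $K=1$, Carleial [2] showed that the interference is harmless if $b^2\ge h^2(1+P)$. Zhu and Gastpar [1, Theorem 3] used compute-and-forward [5] to show that, for every $K$, all users attain capacity if

$$b^2\ \ge\ h^2(1+P)\Big(1+\frac1{h^2P}\Big).\tag{1}$$

Sridharan et al. [3] had obtained a similar condition for the fully connected channel. Condition (1) is close to Carleial's when $h^2P$ is large, but the ratio of the two is unbounded as $h^2P\to0$. Constant-gap results, such as those in [1] and [4], say nothing about the secondary users in this limit, because their capacities are smaller than the gap.

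This paper determines how far (1) can be relaxed at low secondary SNR. The primary user must attain its capacity exactly, and the secondary users must attain a fraction of theirs that tends to one as $h^2P\to0$. The threshold for this is

$$\frac{b^2}{h^2(1+P)}=\frac{4}{\big(1+\frac{\ln(1+Q)}{Q}\big)^2},\qquad Q=\frac{Kb^2P}{1+P}.\tag{2}$$

Thus twice Carleial's cross gain suffices for any number of users, and no smaller multiple does. We also find the corresponding condition for unequal gains.

The coding scheme combines three known ideas: pulse-position modulation [7], a codebook shared by many users [8], and the common linear hash of Körner and Marton [9]. Its analysis is related to sparse support recovery. The link between that problem and multiple access is developed in [10]. The balance of false alarms against misses is the one behind exact-recovery thresholds (see [11]), and treating small and large error patterns separately is a standard device (see [12]).

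The outer bound starts from the argument that Polyanskiy and Wu [13] used for Costa's corner point; see also [14]. The new step couples the noise to the codeword of an absent user, so that the noise imitates that user. This gives a lower bound on the entropy that each user must add to the interference, and the scheme meets this bound.

Section II states the problem and Section III examines two conventional schemes. Section IV presents the new scheme. Section V proves the outer bound and deduces the threshold.

Rates are in nats. We write $C(x)=\frac12\ln(1+x)$ and $\ell(x)=\ln(1+x)/x$, with $\ell(0)=1$ and $\ell(\infty)=0$. Also $[x]^+=\max\{x,0\}$ and $[1:K]=\{1,\dots,K\}$. Differential entropy is $\mathsf h(\cdot)$. Unless stated otherwise, $Z$ is a standard Gaussian vector independent of everything else.

## II. System Model and Problem Statement

Over $n$ uses, the channel is

$$\mathbf y_0=\mathbf x_0+\sum_{k=1}^Kb_k\mathbf x_k+\mathbf z_0,\qquad \mathbf y_k=h_k\mathbf x_k+\mathbf z_k,\quad k\in[1:K].$$

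The gains are real and nonzero, and the noises are independent standard Gaussian vectors. Each user encodes its own independent, uniformly distributed message subject to $\mathbb E\|\mathbf x_k\|^2\le nP$, where $P>0$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability.

For $k\ge1$ and $J\subseteq[1:K]$, define

$$s_k=h_k^2P,\qquad q_k=\frac{b_k^2P}{1+P},\qquad r_k=\sqrt{s_k/q_k},\qquad Q_J=\sum_{k\in J}q_k.$$

Then $r_k^{-2}=b_k^2/(h_k^2(1+P))$ is the squared cross gain relative to Carleial's threshold. Put $X_k=b_k\mathbf x_k/\sqrt{1+P}$ and $G=(\mathbf x_0+\mathbf z_0)/\sqrt{1+P}$. After rescaling the outputs, the channel becomes

$$Y_0=\sum_{k=1}^KX_k+G,\qquad Y_k=r_kX_k+Z_k,\qquad \mathbb E\|X_k\|^2\le nq_k.\tag{3}$$

Receiver $k$ can simulate any gain smaller than $r_k$ by scaling its output and adding noise.

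**Definition 1.** The *efficiency* of the channel is

$$\eta=\max\{t:\ (C(P),\,tC(s_1),\dots,tC(s_K))\in\mathcal C\}\in[0,1].$$

We ask when $\eta\to1$ as $\max_ks_k\to0$. The number of users, the power and the cross gains may all vary in this limit.

The constraint $R_0=C(P)$ is the requirement of no primary rate loss familiar from cognitive radio [6]. It is essential to the problem. If the primary user gave up a fixed fraction of the time, the secondary users could all transmit in that fraction at almost no loss.

## III. Conventional Coding Schemes at Low SNR

In this section the channel is symmetric, with parameters $s,q,r$, and $Q=Kq$. The primary rate is $C(P)$.

- **Decoding every message.** If Receiver 0 decodes all messages, the multiple-access region gives the common secondary rate $\min\{C(s),C(Q)/K\}$. As $s\to0$ with $r$ and $Q$ fixed, this is asymptotic to $C(s)$ if and only if $r^{-2}\ge1/\ell(Q)$. The required cross gain is unbounded in $Q$.

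- **Decoding a lattice sum.** The scheme behind (1) gives the rate $\min\{C(s),[\frac12\ln(\frac1K+q)]^+\}$; see [1, Appendix D]. The secondary users may also run it for a fraction $1/u$ of the time, with $u$ times their power. For $K\ge2$, a positive rate then requires $uq>1/2$, that is, $us>r^2/2$. The rate is therefore at most $C(us)/u\le\ell(r^2/2)\,s/2$. At every fixed $r$, this loses a constant fraction of capacity as $s\to0$.

## IV. A Pulse-Based Scheme for Many-to-One Channels

### A. Pulse Codes with Common Parity Checks

Call a family of nonnegative pairs $(R_k,p_k)_{k\in[1:K]}$ *feasible* if $(C(P),R_1,\dots,R_K)$ lies in the capacity region of (3) under the constraints $\mathbb E\|X_k\|^2\le np_k$. The feasible families form a convex set, by time sharing. Since this set is finite-dimensional, it contains the mean of any integrable random element of it.

The first lemma shows that Receiver 0 need not recover the sum of the inner codewords perfectly. Common parity checks remove the remaining uncertainty, at the expense of the secondary users only.

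**Lemma 1.** *Let $A$ be a real $m\times N$ matrix, and let $V_1,\dots,V_K$ be independent, finitely valued random vectors in $\mathbb Z^N$. Put $V=\sum_kV_k$ and $\sigma=H(V\mid AV+Z)$. Then the following family is feasible:*

$$R_k=\frac1m\big[I(V_k;r_kAV_k+Z)-\sigma\big]^+,\qquad p_k=\frac1m\mathbb E\|AV_k\|^2.$$

*Proof.* Use $L$ independent blocks, with $X_k=AV_k$ in each. Let $\mathbf x_0$ have i.i.d. $\mathcal N(0,P)$ entries, so that $G$ is standard Gaussian. Fix $\zeta>0$ and a prime $\nu$ such that reduction modulo $\nu$ is injective on the support of $V$. Let $\Phi$ be a uniformly random $d\times NL$ matrix over $\mathbb F_\nu$, where $d=\lceil L(\sigma+\zeta)/\ln\nu\rceil$.

Consider the list of sequences whose posterior probability given $Y_0^L$ is at least $e^{-L(\sigma+\zeta/2)}$. It has at most $e^{L(\sigma+\zeta/2)}$ members. By the law of large numbers, it contains $V^L$ with probability tending to one. Any other member has the same image under $\Phi$ as $V^L$ with probability $\nu^{-d}$. We can therefore fix $\Phi$ so that $V^L$ is recovered from $(Y_0^L,\Phi V^L)$ with vanishing error probability.

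Put $U_k=\Phi V_k^L$ and $U=(U_1,\dots,U_K)$. Since $\sum_kU_k=\Phi V^L$, Fano's inequality gives $H(V^L\mid Y_0^L,U)=o(L)$. Hence

$$I(\mathbf x_0;Y_0^L\mid U)\ge I(\mathbf x_0;Y_0^L,V^L\mid U)-o(L)=LmC(P)-o(L),$$

$$I(X_k^L;Y_k^L\mid U)=I(V_k^L;Y_k^L\mid U_k)\ge L\,I(V_k;r_kAV_k+Z)-d\ln\nu.$$

The inputs are conditionally independent given $U$. Treat interference as noise over super-symbols of length $Lm$, with $U$ as the time-sharing variable [19, Ch. 6]. This achieves the conditional mutual informations above, divided by $Lm$, at the powers $p_k$. Let $L\to\infty$ and then $\zeta\to0$. ∎

To bound $\sigma$, let $\hat V\in\mathbb Z^N$ be any estimate of $V$ from $AV+Z$, and put $D=\hat V-V$. At most $(2N)^t$ integer vectors have $\ell_1$-norm $t$. The weights $\frac12(4N)^{-\|D\|_1}$ therefore sum to at most one, and

$$\sigma\le H(D)\le\ln2+\ln(4N)\,\mathbb E\|D\|_1.\tag{4}$$

### B. Main Result

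We first describe the scheme informally. In each block, an active user sends one column of $A$, called a pulse, of energy $E$. Its own receiver can distinguish about $e^{r^2E/2}$ pulses. Suppose that about $e^{\beta^2E/2}$ active users share one dictionary of this size.

Receiver 0 needs to know which pulses were sent, but not who sent them. This takes only $(r^2-\beta^2)E/2$ nats per user. The correlation of the noise with an unused pulse can reach about $rE$, and with a used pulse it can fall to about $-\beta E$. Used and unused pulses can thus be separated when $r+\beta<1$.

The choice $\beta\approx1-r$ leaves $(2r-1)E/2$ nats per user. When $r<1/2$, any number of users can share the dictionary. This explains the following condition.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $s_\delta>0$, depending only on $\delta$, with the following property. Suppose that $\max_ks_k\le s_\delta$ and*

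$$\sum_{k\in J}(2r_k-1)\,q_k\le\ln(1+Q_J)\qquad\text{for all }J\subseteq[1:K].\tag{5}$$

*Then $\mathcal C$ contains the tuple with $R_0=C(P)$ and $R_k=(1-\delta)s_k/2$ for all $k\ge1$.*

We make two comments.

- Condition (5) describes a multiple-access region at Receiver 0. User $k$ communicates at a rate close to $s_k/2$, but counts in this region only with the rate
$$\tfrac12(2r_k-1)q_k=\tfrac12s_k-\tfrac12(\sqrt{q_k}-\sqrt{s_k})^2.$$
- The value of $s_\delta$ given by the proof is very small. We have not tried to optimize it.

### C. Proof of Theorem 1

Fix $\epsilon=\delta/30$. We give two constructions and then share time between them. In each construction, the users outside the set under consideration are silent.

**Proposition 1 (orthogonal pulses).** *There is $\tau_1>0$, depending only on $\epsilon$, such that for any set of users with $r_k\le1/2$ and $r_k^2p_k\le\tau_1$, the rates $R_k=(1-\epsilon)^3r_k^2p_k/2$ are feasible at the powers $p_k$.*

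*Proof.* For large $E$, let $m=N=\lfloor e^{(1-\epsilon)^2E/8}\rfloor$ and $A=\sqrt E\,I_m$. Define

$$j_k=\Big\lfloor\frac1{2r_k}\Big\rfloor,\qquad E_k=r_k^2j_k^2E\in\Big[\frac E{16},\frac E4\Big],\qquad M_k=\big\lfloor e^{(1-\epsilon)^2E_k/2}\big\rfloor\le m.$$

Choose any set of active users. For an active user, $V_k$ is $j_k$ times a uniformly chosen one of the first $M_k$ unit vectors. For the other users, $V_k=0$.

Estimate $V$ by rounding $(AV+Z)/\sqrt E$. The errors satisfy

$$|D_i|\le\frac{2|Z_i|}{\sqrt E}\,\mathbf 1\{|Z_i|\ge\sqrt E/2\},$$

so $\mathbb E|D_i|\le e^{-E/8}$ for $E\ge3$. By (4), $\sigma\le\ln2+o(1)$ as $E\to\infty$, however many users are active.

Let Receiver $k$ compare its first $M_k$ coordinates with the threshold $(1-\epsilon/2)\sqrt{E_k}$. It fails to identify the pulse with probability at most

$$e^{-\epsilon^2E_k/8}+M_ke^{-(1-\epsilon/2)^2E_k/2}.$$

This tends to zero uniformly in $k$. By Fano's inequality and Lemma 1, we can fix $E$, depending only on $\epsilon$, so that every active user obtains the rate $(1-\epsilon)^3E_k/(2m)$ at power $E_k/(r_k^2m)$.

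Set $\tau_1=E/(16m)$. Activate user $k$ with probability $mr_k^2p_k/E_k\le1$, and average over the active set. ∎

For the second construction, let $\mathcal A=\epsilon\mathbb Z\cap[\frac12-2\epsilon,\,1-6\epsilon]$. With each $\alpha\in\mathcal A$ associate

$$\beta=1-5\epsilon-\alpha,\qquad \lambda=\alpha^2-\beta^2=(1-5\epsilon)(2\alpha-1+5\epsilon).\tag{6}$$

Then $\epsilon\le\beta<\alpha<1$ and $\epsilon/2\le\lambda\le1$.

**Proposition 2 (shared Gaussian dictionaries).** *There is $\tau_2>0$, depending only on $\epsilon$, with the following property. Consider a set of users with powers $p_k\le\tau_2$ and labels $\alpha_k\in\mathcal A$, where $\alpha_k+\epsilon\le r_k$. Suppose that every subset $J$ of them satisfies*

$$\sum_{k\in J}\lambda_kp_k\le(1-\epsilon)\ln\Big(1+\sum_{k\in J}p_k\Big).\tag{7}$$

*Then the rates $R_k=(1-\epsilon)\alpha_k^2p_k/2$ are feasible at the powers $p_k$.*

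*Proof.* Group the users by label into at most $1/\epsilon$ classes. Class $c$ has parameters $\alpha_c,\beta_c,\lambda_c$ and total power $\Pi_c$. From (7) and $\ln(1+x)\le\sqrt x$ we get $\sum_c\Pi_c\le4/\epsilon^2$. Here and in Appendix A, asymptotic estimates are for $m\to\infty$ and depend only on $\epsilon$. Put

$$E_c=\frac{2\ln m}{\beta_c^2},\qquad M_c=\big\lfloor e^{\alpha_c^2E_c/2}\big\rfloor,\qquad K_c=\Big\lceil\frac{m\Pi_c}{E_c}\Big\rceil.$$

Then

$$m\le M_c\le me^{\lambda_cE_c/2},\qquad K_c=O(m/\ln m).\tag{8}$$

Let $A$ have $N=\sum_cM_c$ independent columns $a_i$. Of these, $M_c$ belong to class $c$ and have law $\mathcal N(0,(E_c/m)I_m)$. Note that $\ln N=O(\ln m)$.

A *schedule* is a set of active users containing at most $K_c$ users of each class $c$. For an active user, $V_k$ is the unit vector of a uniformly chosen column of its class. For the other users, $V_k=0$. Appendix A shows that, uniformly over schedules,

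$$H(V\mid AV+Z,A)=o(\ln m).\tag{9}$$

Now consider the receiver of an active user in class $c$. Reduce its gain to $\alpha_c+\epsilon$, and let $W$ be the index of the column sent. Then $\|Y_k\|^2/m\to1$ and $\langle a_W,Y_k\rangle/E_c\to\alpha_c+\epsilon$ in probability.

Given $(W,Y_k)$, the correlation of $Y_k$ with any other column of the class has law $\mathcal N(0,E_c\|Y_k\|^2/m)$. When $\|Y_k\|^2\le(1+\epsilon/2)m$, the probability that some such correlation exceeds $(\alpha_c+\epsilon/2)E_c$ is at most

$$M_c\exp\Big(-\frac{(\alpha_c+\epsilon/2)^2E_c}{2+\epsilon}\Big)\le e^{-\epsilon\alpha_c^2E_c/4}\to0.$$

By Fano's inequality, $I(V_k;Y_k\mid A)\ge(1-o(1))\alpha_c^2E_c/2$.

Apply Lemma 1 and average over $A$. By (9), we can fix $m$, depending only on $\epsilon$, so that in every schedule each active user of class $c$ obtains the rate $(1-\epsilon)\alpha_c^2E_c/(2m)$ at power $E_c/m$.

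Set $\tau_2=2\ln m/m$. For user $k$ in class $c$, let $f_k=mp_k/E_c\le1$. These numbers sum to at most $K_c$ over the class. Place half-open intervals of lengths $f_k$ end to end in $[0,K_c)$. Activate the users whose intervals meet $\omega+\mathbb Z$, where $\omega$ is uniform on $[0,1)$. This always produces a schedule, and user $k$ is active with probability $f_k$. Averaging over $\omega$ proves the proposition. ∎

We now combine the constructions. Applied to single users, (5) gives $r_k\le1$.

For a fraction $\epsilon$ of the time, the users with $r_k\le\frac12+5\epsilon$ transmit at power $p_k=q_k/\epsilon$. Their receivers reduce the gains to $r_k/(1+10\epsilon)\le\frac12$. If $s_k\le\epsilon\tau_1$, Proposition 1 gives them the overall rates

$$\frac{(1-\epsilon)^3}{(1+10\epsilon)^2}\,\frac{s_k}2\ge(1-23\epsilon)\frac{s_k}2.$$

For the rest of the time, the other users transmit at power $p_k=q_k/(1-\epsilon)\le5s_k$. Let $\alpha_k$ be the multiple of $\epsilon$ in $(r_k-7\epsilon,\,r_k-6\epsilon]$. It belongs to $\mathcal A$, and (6) gives

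$$\lambda_k\le(1-5\epsilon)(2r_k-1)\le(1-\epsilon)^2(2r_k-1).$$

So (5) implies (7). If $s_k\le\tau_2/5$, Proposition 2 gives these users the overall rates

$$(1-\epsilon)\frac{\alpha_k^2q_k}2\ge(1-\epsilon)(1-14\epsilon)^2\frac{s_k}2\ge(1-29\epsilon)\frac{s_k}2.$$

The primary rate is $C(P)$ in both phases. Taking $s_\delta=\min\{\epsilon\tau_1,\tau_2/5\}$ completes the proof of Theorem 1. ∎

## V. An Outer Bound and the Exact Threshold

### A. The Outer Bound

The next theorem makes no assumption on the SNRs or on the structure of the codes.

**Theorem 2.** *If $(C(P),R_1,\dots,R_K)\in\mathcal C$, then for every $J\subseteq[1:K]$,*

$$\sum_{k\in J}\frac{R_k}{r_k}\le\frac{Q_J+\ln(1+Q_J)}4.\tag{10}$$

Substituting $R_k=s_k/2$ in (10) gives exactly (5).

For a finitely valued random vector $S\in\mathbb R^n$, write $F_S(\gamma)=I(S;\sqrt\gamma S+Z)$. We use two lemmas. The first says that when the primary user is near capacity, a less noisy observation of the interference reveals almost nothing more. It is essentially the argument of [13, Theorem 7 and Remark 3], and Appendix B contains a short proof.

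**Lemma 2.** *Let $S$ be finitely valued and independent of $(\mathbf x_0,\mathbf z_0)$. Suppose that $I(\mathbf x_0;S+G)\ge n(C(P)-\kappa)$ with $\kappa\ge0$. Then for $\Gamma\ge1+P$,*

$$F_S(\Gamma)-F_S(1)\le n\,\frac{\Gamma-1}P\big(2\kappa+\sqrt{2\kappa}\big).$$

The second lemma is the main step. It bounds from below how much one user adds to the information carried by the sum.

**Lemma 3.** *Let $T,X\in\mathbb R^n$ be independent and finitely valued. For all $r,\Gamma>0$,*

$$\frac2r\,I(X;rX+Z)\le\frac12\mathbb E\|X\|^2+F_{T+X}(\Gamma)-F_T(1)+\frac n{2\Gamma}.\tag{11}$$

*Proof.* We first construct a Gaussian vector correlated with $X$. Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $(T,X)$. Put

$$\xi_t=rtX+B_t,\qquad \hat X_t=\mathbb E[X\mid\xi_u,\ u\le t].$$

By the innovations theorem [15], the process $\xi_t-r\int_0^t\hat X_u\,du$ is a standard Brownian motion. Its value at time one,

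$$\tilde Z=B_1+r\int_0^1(X-\hat X_t)\,dt,$$

is therefore standard Gaussian. It is also independent of $T$.

Duncan's theorem [16] states that

$$I\big(X;(\xi_t)_{t\le1}\big)=\frac{r^2}2\int_0^1\mathbb E\|X-\hat X_t\|^2dt.$$

The endpoint $\xi_1=rX+B_1$ is a sufficient statistic for $X$. Since $X-\hat X_t$ is orthogonal to $\hat X_t$, we obtain

$$\mathbb E\langle X,\tilde Z\rangle=r\int_0^1\mathbb E\|X-\hat X_t\|^2dt=\frac2r\,I(X;rX+Z).\tag{12}$$

Now take a standard Gaussian vector $Z'$ independent of $(T,X,B)$, and set

$$Y=T+\tilde Z,\qquad Y'=T+X+Z'/\sqrt\Gamma.$$

Because $\tilde Z$ is independent of $T$, we have $\mathsf h(Y)=F_T(1)+\mathsf h(Z)$. Because $Y\to T+X\to Y'$ is a Markov chain, $I(Y;Y')\le F_{T+X}(\Gamma)$. Comparison with the standard Gaussian density gives

$$\begin{aligned}\mathsf h(Y\mid Y')\le\mathsf h(Y-Y')&\le\mathsf h(Z)+\tfrac12\big(\mathbb E\|Y-Y'\|^2-n\big)\\&=\mathsf h(Z)+\tfrac12\mathbb E\|X\|^2-\mathbb E\langle X,\tilde Z\rangle+\frac n{2\Gamma}.\end{aligned}$$

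Insert these three relations in $\mathsf h(Y)=I(Y;Y')+\mathsf h(Y\mid Y')$ and use (12). ∎

*Proof of Theorem 2.* Take a sequence of codes with vanishing error probability whose rates approach the given tuple. By Fano's inequality,

$$I(\mathbf x_0;Y_0)\ge nC(P)-o(n),\qquad I(X_k;Y_k)\ge nR_k-o(n).$$

Let $S=\sum_{k\in J}X_k$. Removing the independent interferers outside $J$ cannot decrease the first mutual information. Lemma 2 therefore gives $F_S(\Gamma)\le F_S(1)+o(n)$ for every fixed $\Gamma\ge1+P$.

For $k\in J$, apply Lemma 3 with $X=X_k$, $T=S-X_k$ and $r=r_k$. Since $F_S(1)-F_{S-X_k}(1)=I(X_k;S+Z)$, this yields

$$\frac{2nR_k}{r_k}\le\frac{nq_k}2+I(X_k;S+Z)+\frac n{2\Gamma}+o(n).\tag{13}$$

The inputs are independent, and the covariance matrix of $S$ has trace at most $nQ_J$. Hence

$$\sum_{k\in J}I(X_k;S+Z)\le I(S;S+Z)\le nC(Q_J).$$

Sum (13) over $J$ and divide by $2n$. Let $n\to\infty$ and then $\Gamma\to\infty$. ∎

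### B. The Threshold for Arbitrary Gains

Define

$$\rho=\min\left\{1,\ \min_{\emptyset\ne J\subseteq[1:K]}\frac{Q_J+\ln(1+Q_J)}{2\sum_{k\in J}\sqrt{s_kq_k}}\right\}.$$

Condition (5) holds if and only if $\rho=1$.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $s'_\delta>0$ such that, for all $K$, all $P>0$ and all nonzero gains with $\max_ks_k\le s'_\delta$,*

$$(1-\delta)\rho^2\le\eta\le(1+\delta)\rho.\tag{14}$$

*In particular, along any sequence of channels with $\max_ks_k\to0$, we have $\eta\to1$ if and only if $\rho\to1$.*

*Proof.* Take $s'_\delta=\min\{s_\delta,\delta\}$. Then $C(s_k)\ge s_k/(2(1+\delta))$. The upper bound follows from (10) with $R_k=\eta C(s_k)$, together with $\eta\le1$.

For the lower bound, let each secondary receiver reduce its gain to $\rho r_k$. The resulting channel satisfies (5) and has SNRs $\rho^2s_k\le s_\delta$. Theorem 1 gives the rates $(1-\delta)\rho^2s_k/2\ge(1-\delta)\rho^2C(s_k)$. ∎

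If $b_k^2\ge4h_k^2(1+P)$ for every $k$, then $r_k\le1/2$ and $\rho=1$. So this one condition per link guarantees $\eta\to1$ as $\max_ks_k\to0$, whatever the number of users.

### C. Symmetric Many-to-One Channels

In the symmetric channel, the minimum over $J$ is attained by the full set, because $\ell$ is decreasing. Thus $\rho=\min\{1,(1+\ell(Q))/(2r)\}$, and Theorem 3 gives the threshold (2).

**Corollary 1.** *Consider symmetric channels in which $h^2P\to0$, the ratio $b^2/(h^2(1+P))$ is fixed, and $Kb^2P/(1+P)\to Q\in[0,\infty]$. Then $\eta\to1$ if and only if*

$$\frac{b^2}{h^2(1+P)}\ge\frac4{(1+\ell(Q))^2}.$$

The table lists the required cross gain in this limit, in dB above Carleial's threshold. The lattice scheme of Section III does not reach efficiency one at any finite value.

| $Q$ | 0 | 1 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|---|
| Decoding every message | 0 | 1.59 | 6.20 | 13.36 | 21.61 | $\infty$ |
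| Optimal (Corollary 1) | 0 | 1.45 | 4.15 | 5.63 | 5.96 | 6.02 |

We close with two comments on the scope of these results.

- When $\rho$ stays below one, (14) confines the efficiency asymptotically to the interval $[\rho^2,\rho]$. We do not determine its value there.

- At a fixed positive SNR, Theorem 1 does not give the secondary users exactly their capacities, whereas (1) does. Theorem 2 still applies to that question. Letting $K\to\infty$ in (10) shows that exact capacity for every $K$ requires
$$b^2\ge4\,\ell(h^2P)^2\,h^2(1+P).$$
At $h^2P=1$, for example, no condition independent of $K$ can improve on (1) by more than 0.18 dB.

## Appendix A: Derivations in the Proof of Theorem 1

We prove (9). Fix a schedule. Let $\hat V$ minimize $\|AV+Z-Av'\|$ over all nonnegative integer vectors $v'$ whose entries in each class sum to the number of active users of that class. By (4), it suffices to show that $\mathbb E\|\hat V-V\|_1\to0$. We condition on $V=v$. All estimates are uniform in $v$.

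**Counting.** Call each difference $D=v'-v$ a *candidate*, and split it into positive and negative parts, $D=D^+-D^-$. Within class $c$, both parts have the same sum $t_c\le K_c$. Define

$$x_c=\frac{t_cE_c}m,\qquad x=x(D)=\sum_cx_c,\qquad w(D)=\sum_cE_c\sum_{i\in c}D_i^2.$$

Since the entries are integers, $w(D^-)\ge mx$ and $w(D)\ge2mx$.

We have $0\le D^-\le v$ entrywise. Hence $D^-$ takes at most $\prod_i(v_i+1)\le2^{\sum_cK_c}=e^{o(m)}$ values. For given $(t_c)$ and large $m$, the number of choices of $D^+$ is, by (8), at most

$$\prod_c\binom{M_c+t_c-1}{t_c}\le\prod_{c:\,t_c>0}\Big(\frac{2em}{t_c}\Big)^{t_c}e^{t_c\lambda_cE_c/2}=\exp\Big(\frac m2\sum_c\lambda_cx_c+o(m)\Big).$$

The function $\sum_c\lambda_cx_c-(1-\epsilon)\ln(1+\sum_cx_c)$ is convex and Lipschitz on the nonnegative orthant. By (7) it is nonpositive at the vertices of the box $\prod_c[0,\Pi_c]$, and so on the whole box. Since $x_c\le\Pi_c+o(1)$, the number of candidates with given $(t_c)$ is at most

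$$(1+x)^{(1-\epsilon)m/2}\,e^{o(m)}.\tag{15}$$

There are only polynomially many tuples $(t_c)$, and $x=O(1)$.

**Three typical events.** Put $x_*=\epsilon^2/4$, and choose $\zeta\in(0,\epsilon)$ with $(1+\zeta)/(1-\zeta)\le(1+x_*)^{\epsilon/2}$. Consider the following events.

- $\mathcal E_1$: $\|Z\|^2\le(1+\zeta)m$.
- $\mathcal E_2$: $\|Z+AD^-\|^2\ge(1-\zeta)(1+x(D))m$ for every candidate $D$.
- $\mathcal E_3$: $\|AD\|^2\ge(1-\epsilon)w(D)$ for every candidate with $x(D)\le x_*$.

Each fails with probability $e^{-\Omega(m)}$. For $\mathcal E_1$, this is the upper chi-square tail bound. For the other two we use $\Pr\{\chi_m^2\le(1-u)m\}\le e^{-mu^2/4}$.

The inequality in $\mathcal E_2$ depends only on $D^-$, which takes $e^{o(m)}$ values. The vector $Z+AD^-$ has i.i.d. Gaussian entries of variance $1+w(D^-)/m\ge1+x$, so the union bound applies.

In $\mathcal E_3$ there are at most $e^{m\epsilon^2/8+o(m)}$ candidates, by (15). Each violates the inequality with probability at most $e^{-m\epsilon^2/4}$.

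**Large errors.** The decoder can select $D$ only if

$$\|(Z+AD^-)-AD^+\|\le\|Z\|.\tag{16}$$

Fix a candidate with $x>x_*$. Condition on values of $(Z,AD^-)$ that satisfy $\mathcal E_1$ and the inequality of $\mathcal E_2$ for this candidate. The supports of $D^+$ and $D^-$ are disjoint, so $AD^+$ remains a nondegenerate isotropic Gaussian vector.

Inequality (16) forces the angle between $AD^+$ and $Z+AD^-$ to be at most $\theta<\pi/2$, where

$$\sin^2\theta=\frac{\|Z\|^2}{\|Z+AD^-\|^2}\le(1+x)^{-(1-\epsilon/2)}.$$

A spherical cap of half-angle $\theta$ has normalized area at most $\sin^{m-1}\theta$. Combine this with (15) in a union bound. The probability that $\mathcal E_1\cap\mathcal E_2$ holds and some candidate with $x>x_*$ satisfies (16) is then at most $(1+x_*)^{-\epsilon m/4}e^{o(m)}$.

**Small errors.** Outside an event of probability $e^{-\Omega(m)}$, both $\mathcal E_1$ and $\mathcal E_3$ hold and the selected candidate has $x\le x_*$. In that case (16) gives

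$$\langle Z,AD\rangle\ge\tfrac12\|AD\|^2\ge\tfrac{1-\epsilon}2\,w(D).\tag{17}$$

For a column $i$ of class $c$, put $g_i=\langle Z,a_i\rangle$ and

$$u_i=\big[g_i-(\alpha_c+\epsilon)E_c\big]^++\mathbf 1\{v_i>0\}\big[-g_i-(\beta_c+\epsilon)E_c\big]^+.$$

A negative entry $D_i$ requires $v_i>0$. Also $\alpha_c+\beta_c+2\epsilon=1-3\epsilon$. Therefore

$$\langle Z,AD\rangle\le(1-3\epsilon)\sum_ct_cE_c+\sum_i|D_i|u_i\le\tfrac{1-3\epsilon}2\,w(D)+\|D\|\,\|u\|.$$

Together with (17), this gives $\epsilon w(D)\le\|D\|\,\|u\|$. For large $m$ we have $\epsilon E_c\ge1$ for all $c$, and hence

$$\|D\|_1\le\|D\|^2\le\|u\|^2.$$

Given a value of $Z$ in $\mathcal E_1$, each $g_i$ is a centered Gaussian variable of variance at most $(1+\epsilon)E_c$. For $g\sim\mathcal N(0,\tau)$ and $y\ge0$, we have $\mathbb E([g-y]^+)^2\le\tau e^{-y^2/(2\tau)}$. Using $\alpha_c+\epsilon\ge(1+\epsilon)\alpha_c$, and the same inequality for $\beta_c$, we obtain

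$$\mathbb E\big[\|u\|^2\mathbf 1_{\mathcal E_1}\big]\le\sum_c(1+\epsilon)E_c\Big(M_ce^{-(1+\epsilon)\alpha_c^2E_c/2}+K_ce^{-(1+\epsilon)\beta_c^2E_c/2}\Big)=O(m^{-\epsilon}\ln m).$$

On the exceptional event, $\|D\|_1\le2\sum_cK_c=O(m)$. Thus $\mathbb E\|D\|_1\to0$, which proves (9). ∎

## Appendix B: Proof of Lemma 2

By data processing,

$$n(C(P)-\kappa)\le I(\mathbf x_0;G)=\mathsf h(G)-\mathsf h(Z)+nC(P).$$

Since $\mathbb E\|G\|^2\le n$, the relative entropy of $G$ with respect to the standard Gaussian law is at most $n\kappa$. Talagrand's inequality [17] bounds the squared quadratic Wasserstein distance to that law by twice the relative entropy. So there is a coupling of $G$ and $Z$ with $\mathbb E\|G-Z\|^2\le2n\kappa$. Take the pair $(G,Z)$ independent of $S$.

Let $e^{-\varphi}$ be the density of $S+Z$. Differentiation gives

$$\nabla\varphi(y)=\mathbb E[Z\mid S+Z=y],\qquad\nabla^2\varphi(y)=I_n-\operatorname{Cov}(S\mid S+Z=y)\preceq I_n.$$

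In particular, $\mathbb E\|\nabla\varphi(S+Z)\|^2\le n$. By the Gibbs inequality, Taylor's theorem and the Cauchy–Schwarz inequality,

$$\mathsf h(S+G)\le\mathbb E\varphi(S+G)\le\mathsf h(S+Z)+n\sqrt{2\kappa}+n\kappa.$$

Consequently,

$$\begin{aligned}n(C(P)-\kappa)&\le\mathsf h(S+G)-\mathsf h\big(S+Z/\sqrt{1+P}\big)\\&\le F_S(1)-F_S(1+P)+nC(P)+n\big(\sqrt{2\kappa}+\kappa\big).\end{aligned}$$

This is the claim for $\Gamma=1+P$. The function $F_S$ is concave [18], which gives the claim for all larger $\Gamma$. ∎
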